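**Research Article**

Claude

*Autonomous unpublished manuscript*

# Convergence and Divergence of Gap Function Descent for Variational Inequality Problems on Unbounded Sets

We study the descent method of Zhang, Liu, and Wei for solvable variational inequalities in $\mathbb R^n$ whose mapping is $C^1$ with positive definite Jacobian. Its cluster points are known to be solutions. We show that there may be none, and that this depends on the shape of the kernel in the gap function. Kernels are translation invariant and strongly convex, with Lipschitz gradient. For $n\ge3$, the method converges on all unconstrained problems if and only if the sublevel sets of the conjugate kernel are centered ellipsoids. For $n=2$, the criterion is that the kernel be even. For Lipschitz mappings on arbitrary closed convex sets, every kernel gives convergence in $\mathbb R^2$, and exactly the even kernels do so in $\mathbb R^3$. For every noneven kernel with $n\ge3$, and for some even kernels with $n\ge5$, we construct a Lipschitz problem and starting points from which no step sizes in $[0,1]$ can halve the gap without first raising it above its initial value.

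## 1. Introduction

Many equilibrium models lead to the variational inequality problem (VIP). Given a nonempty closed convex set $K\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, one seeks $\bar x\in K$ with
$$\langle F(\bar x),y-\bar x\rangle\ge0,\qquad\forall y\in K.\tag{1}$$
Fukushima [1] reduced (1) to the minimization of a differentiable gap function. Wu, Florian, and Marcotte [2] replaced his quadratic regularizing term by a general one:
$$g(x)=\max_{y\in K}\{\langle F(x),x-y\rangle-\alpha\phi(x,y)\}.\tag{2}$$

Zhang, Liu, and Wei [3, Algorithm 15] minimize (2) by a derivative-free backtracking method. They allow an inner mapping in the inequality, which we take to be the identity. Their conditions (C1)–(C5) and (b) say exactly that $\alpha\phi(x,y)=h(y-x)$, where $h$ is strongly convex, $\nabla h$ is Lipschitz continuous, and $h(0)=0=\min h$. We call such an $h$ a *kernel*. When $\nabla F$ is positive definite on $K$, their Theorem 17 states that every cluster point of the iterates solves (1).

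That theorem does not provide a cluster point. The classical convergence results obtain one from compactness of $K$ or strong monotonicity of $F$; see [1, 2, 4]. More recent analyses such as [5, 6] use quadratic kernels. For the quadratic kernel, the distance to the solution supplies a familiar Lyapunov argument; see [7] for the continuous-time method. When $K=\mathbb R^n$, a general kernel acts as a nonlinear preconditioner of the kind studied in [8, 9].

We ask how far the cluster point theorem can be improved. For which kernels does the existence of a solution force convergence? Call $h$ *ellipsoidal* if every set $\{h^*\le E\}$, $E>0$, is an ellipsoid centered at the origin. Every kernel that is a function of a Euclidean norm has this property. Theorems 11, 13, and 15 give the following conditions for convergence on all solvable problems with positive definite Jacobian.

| Problems | $n=2$ | $n=3$ | $n\ge4$ |
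|---|---|---|---|
| $F\in C^1$, $K=\mathbb R^n$ | iff $h$ is even | iff $h$ is ellipsoidal | iff $h$ is ellipsoidal |
| $F\in C^1$ Lipschitz, any $K$ | every $h$ | iff $h$ is even | ellipsoidal is sufficient; even is necessary, but not sufficient for $n\ge5$ |

The counterexamples for the first row are smooth convex minimization problems. Their mechanism is related to the failure of the sign subgradient method in [10], but they must also be smooth, pass the line search, and exist for every excluded kernel. The counterexamples for the second row have the form $F(x)=Ax+\varepsilon\tanh x$ with $A$ skew-symmetric. Their iterates follow a helix to infinity. For a noneven kernel, the advance per turn is the derivative of the area of a plane section of a convex body. We have not found these criteria or examples in the literature.

## 2. Preliminaries

Throughout, $n\ge2$. Problem (1) is *admissible* if $F$ is $C^1$, $\nabla F(x)$ is positive definite (not necessarily symmetric) for all $x\in K$, and a solution $\bar x$ exists. Then $F$ is strictly monotone on $K$ and $\bar x$ is unique. The letter $C$ denotes constants that may change from line to line.

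For a kernel $h$ and $E>0$, put
$$H(v)=h^*(-v)=\max_d\{-\langle v,d\rangle-h(d)\},\qquad B_E=\{H\le E\},\qquad S_E=\{H=E\}.\tag{3}$$
The function $H$ is again a kernel, every kernel arises in this way, and $H$ is even if and only if $h$ is. Moreover, $v=-\nabla h(d)$ is equivalent to $d=-\nabla H(v)$. Each $B_E$ is a strictly convex body with $C^1$ boundary and with $0$ in its interior.

Three results from convex geometry will be used.

**Lemma 1** (Blaschke; see [11, Section 12.3]). *Let $B\subset\mathbb R^n$, $n\ge3$, be a strictly convex body with $C^1$ boundary. Suppose that, for each $w\ne0$, the boundary points whose normal is orthogonal to $w$ lie in a hyperplane. Then $B$ is an ellipsoid.*

**Lemma 2** (see [12]). *Let $B\subset\mathbb R^3$ be a convex body with $0$ in its interior. If every plane section through $0$ has maximal area among the sections parallel to it, then $B=-B$.*

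**Lemma 3** (Brunn–Minkowski; see [11, Chapter 8]). *The square root of area is concave under Minkowski combinations of planar convex bodies. Hence the square root of the area of parallel plane sections of a convex body is concave on its support.*

Let $V$ be a two-dimensional subspace and $e\perp V$ a unit vector. Write $P$ for the orthogonal projection onto $V$, and $J$ for $P$ followed by a quarter turn of $V$. Let $a(s)$ be the area of $B_E\cap(V+se)$.

If $V+se$ meets the interior of $B_E$, then $P\nabla H\ne0$ on the closed curve $\Gamma=S_E\cap(V+se)$. This curve is traversed, with some least period $T$, by a solution of
$$\gamma'(\theta)=J\nabla H(\gamma(\theta)).\tag{4}$$
As $s$ varies, the outward normal velocity of the curve is $-\langle\nabla H,e\rangle/\|P\nabla H\|$. Its length element is $\|P\nabla H\|\,d\theta$. Therefore
$$a'(s)=-\int_0^T\langle\nabla H(\gamma(\theta)),e\rangle\,d\theta.\tag{5}$$

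## 3. The Descent Method and Its Divergent Sequences

Let $x+d(x)$ be the maximizer in (2), and fix $q\in(0,1)$. With the stopping test removed, the method of [3] is as follows.

*Algorithm 4.*

*Step 0.* Take $x^0\in K$ and set $k=0$.

*Step 1.* Set $d^k=d(x^k)$. Let $t_k$ be the first of the numbers $t=1,q,q^2,\dots$ for which
$$g(x^k+td^k)\le g(x^k)-t^2\|d^k\|^2.\tag{6}$$

*Step 2.* Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

We say that the algorithm *converges* on a problem if $x^k\to\bar x$ for every $x^0\in K$. For $x\in K$, define
$$v(x)=-\nabla h(d(x)),\qquad\nu(x)=v(x)-F(x),\qquad\kappa(x)=\langle\nu(x),d(x)\rangle,$$
and write $v^k=v(x^k)$. Strong convexity gives
$$\|d(x)-d(x')\|\le C\big(\|F(x)-F(x')\|+\|x-x'\|\big).$$
Thus $d$ and $v$ are continuous, and they are Lipschitz if $F$ is. If $K=\mathbb R^n$, then $v=F$, $\kappa=0$, $g=H\circ F$, and $d=-\nabla H\circ F$.

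**Proposition 5.** *For an admissible problem, $x,x'\in K$, and $t\in[0,1]$, one has*
$$g(x)=H(v(x))+\kappa(x),\qquad\kappa(x)\ge0,\tag{7}$$
$$\langle v(x)-v(x'),x-x'\rangle\ge-\kappa(x)-\kappa(x'),\tag{8}$$
$$g(x+td)\le g(x)-t\kappa(x)-\langle d,\Delta\rangle+C\|\Delta\|^2,\tag{9}$$
*where $d=d(x)$ and $\Delta=F(x+td)-F(x)$. There is also $c>0$ such that*
$$\langle v(x),x-\bar x\rangle\ge c\|x-\bar x\|-\kappa(x)\quad\text{whenever }\|x-\bar x\|\ge1.\tag{10}$$

*Proof.* By optimality, $\nu(x)$ is normal to $K$ at $x+d$. Hence
$$\langle\nu(x),y-x\rangle\le\kappa(x),\qquad\forall y\in K.\tag{11}$$
Taking $y=x$ gives $\kappa\ge0$, and the identity in (7) follows from $H(v)=-\langle v,d\rangle-h(d)$. Inequality (11) and monotonicity give (8).

Put $x^+=x+td$. For $y\in K$, (3) and (11) yield
$$\langle F(x^+),x^+-y\rangle-h(y-x^+)\le H(v(x)+\Delta)+(1-t)\kappa(x).$$
Since $\nabla H$ is Lipschitz and $\nabla H(v(x))=-d$, this proves (9).

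Finally, let $u=(x-\bar x)/\|x-\bar x\|$. If $\|x-\bar x\|\ge1$, then
$$\langle F(x),u\rangle\ge\langle F(\bar x+u),u\rangle>\langle F(\bar x),u\rangle\ge0.$$
By compactness, the middle term is at least some $c>0$ independent of $x$. Together with (11), this gives (10). □

By (7), the conditions $g(x)=0$, $d(x)=0$, and $x=\bar x$ are equivalent. Near any other point of $K$, (9) and positive definiteness show that (6) holds for all $t$ below a fixed threshold. In particular, the algorithm is well defined, and $g(x^k)$ decreases to a limit $E\ge0$. The points $v^k$ lie in $\{H\le g(x^0)\}$. Let $D$ bound $\|\nabla H\|$ on this set, so that $\|d^k\|\le D$.

**Proposition 6.** *Let the problem be admissible. If $E=0$, then $x^k\to\bar x$. If $E>0$, then*
$$\|x^k\|\to\infty,\qquad\sum t_k=\infty,\qquad\sum t_k^2<\infty.$$
*If, in the latter case, $K=\mathbb R^n$ or $F$ is Lipschitz on $K$, then $\kappa(x^k)\to0$ and $H(v^k)\to E$.*

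*Proof.* If $E=0$, then $v^k\to0$ and $\kappa(x^k)\to0$ by (7). The sequence is bounded by (10), and its only cluster point is $\bar x$.

Let $E>0$. A cluster point would differ from $\bar x$. Near it, $t_k$ and $\|d^k\|$ would be bounded away from zero, so (6) would lower $g$ by a fixed amount infinitely often. Hence $\|x^k\|\to\infty$ and $\sum t_k=\infty$. By (10), $\liminf\|v^k\|\ge c$. Thus $\|d^k\|$ stays away from zero, and (6) gives $\sum t_k^2<\infty$.

If $K=\mathbb R^n$, then $\kappa=0$. If $F$ is Lipschitz, then (9) gives $\sum t_k\kappa(x^k)<\infty$. Moreover, $\kappa(x^k)=g(x^k)-H(v^k)$, where $g(x^k)$ converges and $|H(v^{k+1})-H(v^k)|\le Ct_k$. If $\kappa(x^k)\ge2\epsilon$ for a large $k$, then $\kappa\ge\epsilon$ on the following steps up to a fixed positive total step size. This can happen only finitely often. □

Put $\tau_k=\sum_{i<k}t_i$. For $\tau\in[\tau_k,\tau_{k+1})$, define $x(\tau)=x^k+(\tau-\tau_k)d^k$ and $v(\tau)=v^k$. Then $\dot x=-\nabla H(v)$ almost everywhere. The next result extracts long, almost straight pieces from a divergent path.

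**Proposition 7.** *Let the problem be admissible and $E>0$. There are a unit vector $e$, a vector $b$, numbers $s>0$ and $s'\ge0$, a compact set $W$ of cluster points of $\{v^k\}$, and intervals $I_j$ with $\min I_j\to\infty$ and $|I_j|\to\infty$, such that*
$$\langle y,e\rangle=s,\qquad\langle y,b\rangle=s',\qquad\forall y\in W,\tag{12}$$
$$\sup_{\tau\in I_j}\operatorname{dist}(v(\tau),W)\to0,\qquad\sup_{\tau,\tau'\in I_j}\|x(\tau)-x(\tau')-(\tau-\tau')b\|=o(|I_j|).\tag{13}$$
*In particular, $-b\in\operatorname{conv}\nabla H(W)$.*

*Proof.* Let $\Omega$ be the set of cluster points of $\{v^k\}$, and put $\sigma(x)=\max_{y\in\Omega}\langle y,x\rangle$. Suppose that $x^k/\|x^k\|\to e$ and $v^k\to y$ along a subsequence. Dividing (8) by $\|x^k\|$ gives $\langle y,e\rangle\ge\langle v^l,e\rangle$ for every $l$. With (10), it follows that
$$\langle y,e\rangle=\sigma(e)\ge c.\tag{14}$$
Consequently, $\sigma(x(\tau))\to\infty$.

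Choose $T_j\to\infty$ with $\sigma(x(\tau))\le\sigma(x(T_j))$ for all $\tau\le T_j$, and put $R_j=\|x(T_j)\|$. Along a subsequence, the curves
$$X_j(r)=x(T_j+R_jr)/R_j,\qquad-\tfrac1{2D}\le r\le0,$$
converge uniformly to a Lipschitz curve $X$ with $\|X\|\ge1/2$. The function $\sigma\circ X$ is largest at $0$. Hence there is an interior point $r_0$ at which $X$ and $\sigma\circ X$ are differentiable and $s':=(\sigma\circ X)'(r_0)\ge0$. Set
$$b=X'(r_0),\quad e=\frac{X(r_0)}{\|X(r_0)\|},\quad s=\sigma(e),\quad W=\{y\in\Omega:\langle y,e\rangle=s\}.$$
Then $s\ge c$ by (14). For $y\in W$, the nonnegative function $\sigma(X(r))-\langle y,X(r)\rangle$ vanishes at $r_0$. So does its derivative, which proves (12).

Take $\epsilon_j\to0$ with $\epsilon_jR_j\to\infty$ and $\|X_j-X\|_\infty=o(\epsilon_j)$. Put $I_j=T_j+R_j[r_0,r_0+\epsilon_j]$. On $I_j$ we have $\|x(\tau)\|\to\infty$ and $x(\tau)/\|x(\tau)\|\to e$ uniformly, so (14) gives the first part of (13). The second part follows from differentiability of $X$ at $r_0$. □

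## 4. A Convergence Criterion for Continuously Differentiable Mappings

We shall characterize convergence by the following condition.

**(E)** Either $n=2$ and $h$ is even, or $n\ge3$ and $h$ is ellipsoidal.

**Proposition 8.** *Assume (E). Algorithm 4 converges on an admissible problem if $K=\mathbb R^n$, or if $F$ is Lipschitz on $K$, or if $h$ is positively homogeneous of degree two.*

*Proof.* Suppose that $E>0$. For each $u\ne0$, there is $w_u\ne0$ such that
$$\operatorname{sign}\langle\nabla H(y),w_u\rangle=\operatorname{sign}\langle y,u\rangle,\qquad\forall y\in S_E.\tag{15}$$
If $S_E=\{\langle Qy,y\rangle=1\}$, take $w_u=Q^{-1}u$. In the even planar case, $u^\perp$ meets $S_E$ in two points $\pm y_0$. Take $w_u\perp\nabla H(y_0)$, suitably oriented. By strict convexity, $\langle\nabla H,w_u\rangle$ vanishes on $S_E$ only at $\pm y_0$, and (15) follows by symmetry.

Apply Proposition 7. In the first two cases of the statement, $W\subset S_E$ by Proposition 6. In the third, (15) extends to all $y\ne0$ by homogeneity. Thus (15) holds on $W$.

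Since $-b\in\operatorname{conv}\nabla H(W)$, (12) gives $\langle b,w_e\rangle<0$. Hence $b\ne0$, and (12) also gives $\langle b,w_b\rangle\le0$. However, the point $y\in S_E$ on the ray through $w_b$ satisfies $\langle\nabla H(y),w_b\rangle>0$. By (15), $\langle w_b,b\rangle>0$, a contradiction. □

**Proposition 9.** *If (E) fails, there are $E>0$, a unit vector $w$, and points $y_1,\dots,y_m\in S_E$ such that*
$$0\in\operatorname{int}\operatorname{conv}\{y_1,\dots,y_m\},\qquad\beta_i:=-\langle\nabla H(y_i),w\rangle>0\quad\text{for all }i.\tag{16}$$

*Proof.* Assume that no such data exist, and fix $E$ and $w$. Divide $S_E$ into $S^-,S^0,S^+$ according to the sign of $\langle\nabla H,w\rangle$. By the assumption, applied to $\pm w$, each of $S^\pm$ lies in a closed half-space with $0$ on its boundary.

The Gauss map of $S_E$ is a homeomorphism, so $S^0$ lies in the closure of both $S^+$ and $S^-$. The two half-spaces therefore cover $S_E$ and must be complementary. Since $S^\pm$ are relatively open, $S^0$ is the intersection of $S_E$ with a hyperplane through $0$.

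This holds for every $w$. Hence two points of $S_E$ on opposite rays have parallel normals. Let $p$ be the gauge of $B_E$. The gradients of $\log p(y)$ and $\log p(-y)$ are parallel, and both have inner product $1$ with $y$. They are therefore equal, so $p(-y)/p(y)$ is constant. Replacing $y$ by $-y$ shows that the constant is $1$. Thus $B_E=-B_E$. For $n\ge3$, Lemma 1 shows that $B_E$ is an ellipsoid. As $E$ was arbitrary, (E) holds. □

**Proposition 10.** *Under (16), there is a $C^\infty$ function $\Phi$ with positive definite Hessian and with a minimizer such that, for $F=\nabla\Phi$, $K=\mathbb R^n$, and some $x^0$, Algorithm 4 gives $\|x^k\|\to\infty$.*

*Proof.* Put $\beta=\frac12\min\beta_i$ and $D_0=2\max\|\nabla H(y_i)\|$. For $M>D_0/\beta$, write $z=\langle w,x\rangle$ and $\eta=e^{-Mz}$. Define the convex functions
$$\Phi_i(x)=\langle y_i,x\rangle+\frac{e^{-Mz}}{M\beta_i}+c_i,\qquad\Psi(x)=e^{-3Mz}\sum_{l=1}^n\cosh x_l.\tag{17}$$
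The function $\Psi$ is a positive combination of exponentials of linear forms that span $\mathbb R^n$. Its Hessian is therefore positive definite. The mappings $F_i=\nabla(\Phi_i+\Psi)$ and $d_i=-\nabla H\circ F_i$ do not depend on the constants $c_i$.

Let $\mathcal R=\{x:z\ge z_0,\ \|x\|\le D_0z/\beta\}$. If $z_0$ is large in terms of $M$, then $\|\nabla\Psi\|\le\eta^2$ on $\mathcal R$. Expanding $H$ at $y_i$, we obtain on $\mathcal R$
$$|H(F_i)-E-\eta|\le C_0\eta^2,\qquad\langle w,d_i\rangle\ge\beta,\qquad\|d_i\|\le D_0,\tag{18}$$
where $C_0$ is independent of $M$. Fix $M$ with $M\beta q\ge2(2C_0+D_0^2)$. Then fix $z_0$ so large that also $\eta\le\min\{1,1/(M\beta)\}$ on $\mathcal R$. By (18), a step along any $d_i$ keeps a point of $\mathcal R$ in $\mathcal R$.

Take $x^0=z_0w$. Only countably many points can be reached from $x^0$ by finitely many moves $x\mapsto x+q^jd_i(x)$. Choose the $c_i$ so that the values $\Phi_i(x)$ are distinct at each of these points. The algorithm can then be run on the gradient of $\max_i\Phi_i+\Psi$.

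At an iterate $x$, let $t$ be the power of $q$ in $(q\eta,\eta]$. Whichever piece is active at $x+td$, (18) gives
$$g(x)-g(x+td)\ge\eta(1-e^{-M\beta q\eta})-2C_0\eta^2\ge D_0^2\eta^2\ge t^2\|d\|^2.$$
Thus $t_k>qe^{-Mz_k}$, where $z_k=\langle w,x^k\rangle$. It follows that $z_{k+1}\ge z_k+\beta qe^{-Mz_k}$, so $z_k\to\infty$.

It remains to smooth the maximum. Let $Z$ consist of $x^0$ and all points tested in (6). For $x\in Z$, let $\omega(x)>0$ be the difference between the two largest values $\Phi_i(x)$. Each half-space $\{z<j\}$ contains only finitely many points of $Z$.

Take a smooth convex function $\zeta$ that vanishes on $(-\infty,0]$ and is positive elsewhere. If $\epsilon_j>0$ decreases fast enough, then $\rho(z)=\sum_{j\ge1}\epsilon_j\zeta(j-z)$ is smooth, positive, and convex, and $2\rho<\omega$ on $Z$.

We use the standard regularized maximum (see [13, Chapter I]) with this variable width. For a smooth even probability density $\chi$ supported in $[-1,1]^m$, put
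$$\mathcal M(u,\rho)=\int\max_i(u_i+\rho s_i)\,\chi(s)\,ds.$$
This function is jointly convex and even in $\rho$. It is nondecreasing in each $u_i$ and in $\rho\ge0$, and it is smooth for $\rho>0$. It equals $u_i$ when $u_i$ exceeds all other entries by at least $2\rho$. Hence
$$\Phi=\mathcal M\big((\Phi_1,\dots,\Phi_m),\rho(z)\big)+\Psi$$
is smooth with positive definite Hessian. It agrees with $\max_i\Phi_i+\Psi$ near each point of $Z$, so the algorithm produces the same sequence. Finally, $\Phi(x)\ge\max_i\langle y_i,x\rangle+\min_ic_i$. By (16), $\Phi$ is coercive and has a minimizer. □

Propositions 8–10 together prove the criterion.

**Theorem 11.** *For every kernel $h$ and every $q\in(0,1)$, the following statements are equivalent.*

*(i) Algorithm 4 converges on all admissible problems with $K=\mathbb R^n$.*

*(ii) It converges on all such problems in which $F$ is the gradient of a $C^\infty$ function.*

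*(iii) Condition (E) holds.*

*If $h$ is positively homogeneous of degree two, they are also equivalent to convergence on all admissible problems with arbitrary $K$. For such $h$ and $n\ge3$, condition (E) means that $h$ is a quadratic form.*

## 5. Divergence and Convergence for Lipschitz Mappings

The mapping in Proposition 10 cannot be Lipschitz. Otherwise $\Phi(x^{k+1})\le\Phi(x^k)+Ct_k^2\|d^k\|^2$, and (6) would keep the iterates bounded. Lipschitz examples come instead from the equation
$$\dot v=-A\nabla H(v),\qquad A^{\mathsf T}=-A.\tag{19}$$

**Proposition 12.** *Let $\mathcal I:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz and constant along solutions of (19), with $\|\mathcal I(v)\|\to\infty$ as $\|v\|\to\infty$. Let $\Sigma$ be a level set of $\mathcal I$ that meets the range of $A$ and on which $A\nabla H\ne0$. Suppose that, for some $T>0$ and $b\ne0$, every solution in $\Sigma$ satisfies*
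$$-\int_0^T\nabla H(v(\tau))\,d\tau=b.\tag{20}$$
*Choose orthonormal coordinates with $b=(\beta,\dots,\beta)$, $\beta>0$, and put*
$$K=\mathbb R^n,\qquad F(x)=Ax+\varepsilon(\tanh x_1,\dots,\tanh x_n).\tag{21}$$
*For each sufficiently small $\varepsilon>0$, there is a nonempty open set of points $x^0$, with $g(x^0)>0$, having the following property. If $x^{k+1}=x^k+t_kd(x^k)$ with arbitrary $t_k\in[0,1]$, and $g(x^k)\le g(x^0)$ for all $k$, then $g(x^k)\ge g(x^0)/2$ for all $k$.*

*Proof.* All constants below are independent of $\varepsilon$ and $k$. Solutions in the bounded invariant set $\Sigma$ satisfy $v(T)-v(0)=Ab$, so $Ab=0$. Let $\mathcal N$ be a compact neighborhood of $\Sigma$ on which $A\nabla H\ne0$, and let $D_0=\max_{\mathcal N}\|\nabla H\|$. Write $m(x)=\min_lx_l$.

Choose $x^*$ with $Ax^*\in\Sigma$. After adding a multiple of $b$, we may assume that $m(x^*)\ge D_0T+\beta+1$. Let $\|x^0-x^*\|<\varepsilon$. We prove by induction that
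$$v^i\in\mathcal N,\qquad m(x^i)\ge\beta\tau_i/(2T).\tag{22}$$
This holds for $i=0$. Suppose it holds for $i\le k$. Since $\tanh'u\le4e^{-2u}$,
$$v^{i+1}-v^i=-t_iA\nabla H(v^i)+r_i,\qquad\|r_i\|\le C\varepsilon t_ie^{-\beta\tau_i/T}.$$
Hence $\sum_{i\le k}\|r_i\|\le C\varepsilon$. For small $\varepsilon$, skew-symmetry and strong convexity give a constant $c'>0$ with
$$H(v^{i+1})\ge H(v^i)-D_0\|r_i\|+c't_i^2.$$
Summing and using $H(v^{k+1})\le H(v^0)$, we get
$$\sum_{i\le k}t_i^2\le C\varepsilon,\qquad g(x^{k+1})\ge g(x^0)-C\varepsilon.\tag{23}$$

Each step differs from the exact flow (19) by at most $C(t_i^2+\|r_i\|)$. These errors sum to $O(\varepsilon)$, so $\mathcal I(v^i)=\mathcal I(Ax^*)+O(\varepsilon)$ for $i\le k+1$. Thus all these $v^i$ are within $o(1)$ of $\Sigma$ as $\varepsilon\to0$, uniformly in $k$. In particular, $v^{k+1}\in\mathcal N$.

By Gronwall's inequality and (20), $x(\tau)$ advances by $b+o(1)$ on each interval of length $T$ in $[0,\tau_{k+1}]$. For small $\varepsilon$, therefore,
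$$m(x^{k+1})\ge m(x^0)+\frac\beta2\Big(\frac{\tau_{k+1}}T-1\Big)-D_0T\ge\frac{\beta\tau_{k+1}}{2T}.$$
This proves (22). The conclusion follows from (23), since $g(x^0)\ge\min_{\mathcal N}H>0$. □

Problem (21) is admissible, with solution $0$, and its mapping is analytic and Lipschitz.

For $n\ge5$, write $v=(u_1,u_2,s,v')\in\mathbb C^2\times\mathbb R\times\mathbb R^{n-5}$, and put
$$H(v)=\frac12\|v\|^2+\delta\,\frac{s\,R(v)}{\|v\|^2},\qquad R(v)=\operatorname{Re}(u_1^2\bar u_2),\qquad H(0)=0.\tag{24}$$
The last fraction is even, homogeneous of degree two, and smooth away from $0$. Its gradient is thus Lipschitz. For small $\delta>0$, (24) therefore corresponds to an even kernel, which tends to the Euclidean kernel as $\delta\to0$.

**Theorem 13.** *Let $n\ge3$ and let $h$ be any kernel that is not even. Alternatively, let $n\ge5$ and let $h$ be given by (24) with small $\delta>0$. Then the conclusion of Proposition 12 holds for a problem of the form (21). In particular, for every $q$, Algorithm 4 gives $\|x^k\|\to\infty$ from a nonempty open set of starting points.*

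*Proof.* If $h$ is not even, some $B_E$ has a nonsymmetric section by a three-dimensional subspace. By Lemma 2, this subspace contains $V$ and $e$ for which $a(s)$ is not maximal at $0$. By Lemma 3, $a'(0)\ne0$. Take
$$A=-J,\qquad\mathcal I(v)=(H(v),\,v-Pv),\qquad\Sigma=S_E\cap V.$$
Then $\Sigma$ is one periodic orbit of (19). With $T$ its period, (20) holds with $\langle b,e\rangle=a'(0)\ne0$, by (5).

For (24), take $Av=(iu_1,2iu_2,0,0)$. Both $\|v\|^2$ and $R$ are invariant under $e^{\tau A}$, so $\langle\nabla R,Av\rangle=0$. The vector $A\nabla H$ is a linear combination of $Av$ and $A\nabla R$. Hence $\mathcal I=(\|v\|^2,R,s,v')$ is constant along (19).

Let $\Sigma$ be its level set through $(1,1,0,0)$. There $\nabla H=(u_1,u_2,\delta/2,0)$, and (19) becomes $\dot v=-Av$. Thus (20) holds with $T=2\pi$ and $b=(0,0,-\pi\delta,0)$.

The last assertion follows from Proposition 6. □

We now show that there are no Lipschitz counterexamples in the plane, and none with an even kernel in $\mathbb R^3$. The main step is a rigidity property of monotone motion along a plane section.

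Let $\Gamma$ and $\gamma$ be as in (4), and put $N=P\nabla H$. Fix $\epsilon,c_1>0$ such that
$$\langle N(y),N(y')\rangle\ge c_1\quad\text{whenever }y\in\Gamma,\ \|y'-y\|\le2\epsilon.\tag{25}$$

**Proposition 14.** *Let $\xi:\mathbb R\to V$ be Lipschitz. Let $U$ be a set-valued mapping on $\mathbb R$ with closed graph and nonempty connected values in $\Gamma$. Suppose that, for all $r_1<r_2$ and $y_i\in U(r_i)$,*
$$\frac{\xi(r_1)-\xi(r_2)}{r_2-r_1}\in\overline{\operatorname{conv}}\,N\big(U((r_1,r_2))\big),\qquad\langle y_2-y_1,\xi(r_2)-\xi(r_1)\rangle\ge0.\tag{26}$$
*If $\operatorname{diam}U((0,1))\le\epsilon$, then $U(r)=\{\gamma(\theta(r))\}$ on $(-\infty,1)$, where $\theta$ is either nondecreasing and convex or nonincreasing and concave.*

*Proof.* *Step 1: exclusion of jumps.* The set
$$U^+(r)=\bigcap_{\rho>0}\overline{U((r,r+\rho))}$$
is a nonempty connected subset of $U(r)$. We claim that $U(r)$ is a point whenever $\operatorname{diam}U^+(r)\le\epsilon$.

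For $y\in U^+(r)$, take $r_j\downarrow r$ and $y_j\in U(r_j)$ with $y_j\to y$. Passing to a subsequence in (26), we find $p\in\operatorname{conv}N(U^+(r))$ such that $y$ minimizes $\langle\cdot,p\rangle$ on $U(r)$.

If $U^+(r)$ is not a point, choose $y$ in its interior relative to $\Gamma$. Then $p$ is a nonpositive multiple of $N(y)$, contrary to (25). Hence $U^+(r)=\{y\}$ and $p=N(y)$. But $y$ is the unique maximizer of $\langle\cdot,N(y)\rangle$ on $\Gamma$. Therefore $U(r)=\{y\}$.

*Step 2: convexity.* On an open interval where $U$ is single-valued, write $U=\{\gamma\circ\theta\}$ with $\theta$ continuous. For $r_1<r_2$, put $\theta_i=\theta(r_i)$ and
$$k(\vartheta)=\langle N(\gamma(\vartheta)),\gamma(\theta_1)-\gamma(\theta_2)\rangle.$$
By (26) and (4), respectively,
$$\int_{r_1}^{r_2}k(\theta(r))\,dr\ge0,\qquad\int_{\theta_1}^{\theta_2}k(\vartheta)\,d\vartheta=0.\tag{27}$$
The functions $N\circ\gamma$ and $\gamma'$ are Lipschitz. By strong convexity, $\langle(N\circ\gamma)',\gamma'\rangle$ has a positive lower bound almost everywhere. So there is $\epsilon_1>0$ such that $k'$ has the sign of $\theta_1-\theta_2$ almost everywhere on any interval of length $\epsilon_1$ containing $\theta_1$ and $\theta_2$.

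Suppose that $\theta$ varies by at most $\epsilon_1$ on $[r_1,r_2]$, and let $\lambda$ be its affine chord. If $\lambda$ has positive slope, then $\theta>\lambda$ cannot hold throughout $(r_1,r_2)$. Indeed, it would give $\int k(\theta)\,dr<\int k(\lambda)\,dr=0$, contrary to (27). Likewise, if $\lambda$ has negative slope, then $\theta<\lambda$ cannot hold throughout.

A nonmonotone continuous function makes an excursion of height at most $\epsilon_1$ above or below some level. Cutting it with a line of small positive or negative slope, respectively, produces an excluded configuration. Thus $\theta$ is monotone. If it is nondecreasing but not convex, it lies strictly above a chord on some short interval. That chord has positive slope, which is again excluded. The nonincreasing case is symmetric.

*Step 3: continuation.* By Step 1, $U$ is single-valued on $(0,1)$. Let $(r_*,1)$ be the largest interval of this form on which it is single-valued, and suppose $r_*>-\infty$. By Step 2, $\theta$ has a finite right limit at $r_*$. Step 1 shows that $U(r_*)$ is a point. Since the graph is closed, $U^+(r)$ has diameter at most $\epsilon$ for $r$ near $r_*$. Step 1 then contradicts maximality. □

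**Theorem 15.** *Let $n=2$ and let $h$ be any kernel, or let $n=3$ and let $h$ be even. Then Algorithm 4 converges on every admissible problem for which $F$ is Lipschitz on $K$. For $n=3$, this conclusion holds if and only if $h$ is even.*

*Proof.* Necessity is contained in Theorem 13. For sufficiency, suppose that $E>0$ and apply Propositions 6 and 7. Let $\tilde v(\tau)$ be the piecewise linear interpolant of the $v^k$. It is Lipschitz, and $\tilde v(\tau)-v(\tau)\to0$.

*Step 1: reduction to a plane section.* Suppose $W$ is finite. By continuity and (13), $\tilde v$ tends uniformly to a single point $y\in W$ on a subsequence of the $I_j$. Then $b=-\nabla H(y)$ and $\langle y,b\rangle<0$, contrary to (12).

Thus $W$ is infinite. Since $W\subset S_E$ and a line meets $S_E$ at most twice, this settles $n=2$. For $n=3$, (12) forces $b=(s'/s)e$. It also forces the plane $V+se$, with $V=e^\perp$, to meet the interior of $B_E$. So $W$ lies on a curve $\Gamma$ as in (4).

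By symmetry, $a(-s)=a(s)$. The Minkowski average of the sections at heights $\pm s$ has area at least $a(s)$, by Lemma 3. By strict convexity, it lies in the relative interior of the central section. Hence $a(0)>a(s)$, and Lemma 3 gives $a'(s)<0$. By (5),
$$\beta:=\frac1T\int_0^T\langle\nabla H(\gamma(\theta)),e\rangle\,d\theta\in(0,D].\tag{28}$$
Let $\Theta$ be a periodic primitive of $\langle\nabla H\circ\gamma,e\rangle-\beta$. With $\epsilon$ from (25), fix $\delta>0$ such that
$$6\delta D\le1,\qquad6\delta D^2\|\Theta\|_\infty\le\beta\epsilon/4.\tag{29}$$

*Step 2: choice of a time scale.* Define
$$\ell(\tau)=\sup\{l:\operatorname{diam}\tilde v([\tau,\tau+l])\le\epsilon\}.$$
This function has a positive lower bound because $\tilde v$ is Lipschitz. Let $I_j'$ be the left half of $I_j$. For large $j$, $\tau\in I_j'$, and $l\le\min\{\ell(\tau),|I_j|/2\}$, (25) gives
$$\|P(x(\tau+l)-x(\tau))\|\ge c_1l/D.$$
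Since $Pb=0$, (13) implies $\sup_{I_j'}\ell=o(|I_j|)$.

Choose $\hat\tau_j\in I_j'$ at which
$$\langle e,x(\tau)\rangle+\frac\beta2\tau+\frac{\ell(\tau)}\delta\tag{30}$$
is within $1/j$ of its supremum on $I_j'$. By (13) and $\langle e,b\rangle\ge0$, the point $\hat\tau_j$ is within $o(|I_j|)$ of the midpoint of $I_j$. Put $\ell_j=\ell(\hat\tau_j)$ and
$$Y_j(r)=\frac{x(\hat\tau_j+\ell_jr)-x(\hat\tau_j)}{\ell_j},\qquad u_j(r)=\tilde v(\hat\tau_j+\ell_jr).$$
The rescaled intervals $I_j$ exhaust $\mathbb R$. For each fixed $r\le0$, the choice of $\hat\tau_j$ gives
$$\langle e,Y_j(r)\rangle+\frac\beta2r+\frac1\delta\Big(\frac{\ell(\hat\tau_j+\ell_jr)}{\ell_j}-1\Big)\le o(1).\tag{31}$$

*Step 3: the limit.* Along a subsequence, $Y_j\to Y$ locally uniformly, and the graphs of $u_j$ converge in the sense of Kuratowski to the graph of a mapping $U$. Its values are nonempty subsets of $\Gamma$.

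These values are connected. Indeed, any two points of $U(r)$ are limits of $u_j(r_j)$ and $u_j(r_j')$ with $r_j,r_j'\to r$. The connected images of the intervals between $r_j$ and $r_j'$ have a subsequence converging to a connected subset of $U(r)$.

Put $\xi=PY$. The first part of (26) follows from $\dot x=-\nabla H(v)$. The second follows from (8), because $\kappa(x^k)\to0$, $t_k\to0$, and $\inf_j\ell_j>0$. The definition of $\ell_j$ gives $\operatorname{diam}U((0,1))\le\epsilon$.

Proposition 14 now applies. After reversing the orientation of $\gamma$ if necessary, we have $u_j\to\gamma\circ\theta$ locally uniformly on $(-\infty,1)$, with $\theta$ nondecreasing and convex. The reversal preserves (28) and (29).

*Step 4: the contradiction.* Let $r\le-4$ and put $L=2+3\delta D|r|$, so that $L\le|r|$. Apply (31) at $2r$. For large $j$, it shows that the image of $[2r,2r+L]$ under $u_j$ has diameter at least $\epsilon$. Since $\|\gamma'\|\le D$, the function $\theta$ increases by at least $\epsilon/D$ on this interval. By convexity, $\theta'\ge\epsilon/(DL)$ almost everywhere on $[r,0]$.

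Now
$$\langle e,Y(r)\rangle=\int_r^0\langle\nabla H(\gamma(\theta)),e\rangle\,dr'=\beta|r|+\int_r^0\frac{(\Theta\circ\theta)'}{\theta'}\,dr'.$$
The function $1/\theta'$ is positive and nonincreasing. By the second mean value theorem, the last integral has absolute value at most $2\|\Theta\|_\infty DL/\epsilon$. By (29),
$$\langle e,Y(r)\rangle\ge\tfrac34\beta|r|-C.$$
On the other hand, (31) gives $\langle e,Y(r)\rangle\le\frac12\beta|r|+1/\delta$. These bounds are incompatible as $r\to-\infty$. Hence $E=0$, and $x^k\to\bar x$ by Proposition 6. □

*Remark 16.* Two questions remain undecided. First, for Lipschitz mappings and $n\ge4$, we have no exact criterion. In particular, we do not know whether evenness suffices when $n=4$. Second, we do not know whether (E) suffices when the problem is constrained, $F$ is not Lipschitz, and $h$ is not homogeneous.

## References

[1] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

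[2] J. H. Wu, M. Florian, and P. Marcotte, "A general descent framework for the monotone variational inequality problem," *Mathematical Programming*, vol. 61, pp. 281–300, 1993.

[3] C. Zhang, B. Liu, and J. Wei, "Gap functions and algorithms for variational inequality problems," *Journal of Applied Mathematics*, vol. 2013, 2013.

[4] M. Pappalardo, G. Mastroeni, and M. Passacantando, "Merit functions: a bridge between optimization and equilibria," *Annals of Operations Research*, vol. 240, 2016.

[5] M. H. Li, K. W. Meng, and X. Q. Yang, "Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems," arXiv:2212.02759, 2022.

[6] M. Alshahrani, "A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems," arXiv:2606.22869, 2026.

[7] Y. S. Xia, "Further results on global convergence and stability of globally projected dynamical systems," *Journal of Optimization Theory and Applications*, vol. 122, pp. 627–649, 2004.

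[8] C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet, "Dual space preconditioning for gradient descent," *SIAM Journal on Optimization*, vol. 31, pp. 991–1016, 2021.

[9] E. Laude and P. Patrinos, "Anisotropic proximal point algorithm," arXiv preprint, 2023.

[10] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proceedings of the 36th International Conference on Machine Learning*, 2019.

[11] P. M. Gruber, *Convex and Discrete Geometry*, Springer, Berlin, 2007.

[12] E. Makai Jr., H. Martini, and T. Ódor, "Maximal sections and centrally symmetric bodies," *Mathematika*, vol. 47, pp. 19–30, 2000.

[13] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Institut Fourier, Grenoble, 2012.
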